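# Iterated cross-fitting with held-out offsets for mixed-effects models with arbitrary learners

Claude

*Autonomous unpublished manuscript*

## Abstract

Mixed-effects extreme gradient boosting (MEXGB) predicts random effects from out-of-fold residuals and returns them to the fold models as offsets. From the second iteration onwards, every fold model therefore depends on the responses that it is meant to hold out. We ask whether its predictions still behave as out-of-sample predictions. The answer depends on which of the algorithm's two offsets is used in training. With the full offsets that MEXGB uses, an interpolating tree makes the variance estimate inconsistent at the second iteration, and some learners make it collapse within a bounded number of iterations. With the held-out offsets, which MEXGB uses only for validation, the residuals keep their out-of-sample moments for every bounded learner that does not see subject identifiers, provided that the feedback has finite precision. In a balanced Gaussian model with $n$ subjects and predictors independent across visits, the random-effects covariance is then estimated at rate $n^{-1/2}$, up to logarithms, at every fixed iteration. This holds in any dimension, however inaccurate or unstable the learner. Consistency lasts for order $\log n$ iterations, and this order cannot be improved.

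**Keywords:** Adaptive data analysis, Boosting, Cross-fitting, Linear mixed model, Method of types, Variance components

## 1 Introduction

Machine-learning methods for longitudinal data often work in a loop. A learner is fitted to the responses minus an offset representing the subject effects, and a linear mixed model fitted to the residuals supplies the next offset. A learner that overfits leaves too little variation in the residuals, and the estimated covariance can shrink to zero. Olaniran et al. (2026) prove this for an interpolating learner and propose a remedy in MEXGB. Each subject's measurements are divided among $V$ folds, and every residual comes from a model trained on the other folds.

Cross-fitting is normally performed once. Inside a loop, the training offsets carry information about the held-out fold, and the usual independence argument fails. MEXGB defines two offsets. The *full offset* uses all residuals of a subject and serves for training. The *held-out offset* omits the measurement's own fold and serves for validation. Training on the second does not restore independence either, because the model for fold $v$ then sees offsets in the other folds that were computed from fold $v$.

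We ask for how many iterations the out-of-fold residuals nevertheless behave like those of a new subject. The answer has four parts.

1. With full offsets and an interpolating tree, the variance estimate is consistent at the first iteration and inconsistent at the second. We compute its limit.
2. Parties that exchange reports through shuffled lists cannot overfit, even in collusion, while the number of possible report histories is small relative to $n/\log n$. This inequality is our main tool.
3. With held-out offsets of finite precision, the covariance estimate and the out-of-fold criterion remain valid for arbitrary bounded learners. Stable learners need no rounding.
4. In the worst case, collapse takes a bounded number of iterations with full offsets and order $\log n$ iterations with held-out offsets.

Section 2 discusses earlier work, and Section 3 sets out the model and the iteration. The results are stated in Section 4 and discussed in Sections 5 and 6. All proofs are in Appendix A.

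## 2 Related work

**Mixed-effects trees and boosting.** The loop is used by Sela and Simonoff (2012) and Hajjem et al. (2014), among others. For its cross-fitted version, Olaniran et al. (2026, Proposition 3) attribute the error of the fixed effect to the residual variance, assuming that these errors are independent of each other and of the random effects. Their oracle inequality assumes that a fold model depends only on the other folds, and they note that their training offsets use all measurements. Their consistency theorem requires a consistent fixed-effect estimator.

**Cross-fitting and data reuse.** Chernozhukov et al. (2018) analyse one pass of cross-fitting. Balkus et al. (2026) consider folds that separate correlated units, again for one pass and a consistent learner. Dwork et al. (2015) permit adaptive reuse when the feedback is differentially private or has a short description. Our feedback has no added noise and contains order $n$ bits per iteration. Shuffling is known to amplify the privacy of randomised reports (Feldman et al. 2021), and a channel that permutes $n$ symbols from a fixed alphabet carries only $O(\log n)$ bits (Makur 2020). The latter fact is the intuition for our proof. Here, however, one permutation is reused throughout, and every fold is read in full by other learners.

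**Excluding a measurement from its own correction.** This idea is not new. Wang (2003) corrects each response using the other residuals of its cluster in kernel regression, and turbo decoding passes only extrinsic information (Berrou et al. 1993). Standard analyses of message passing use local update rules (Richardson and Urbanke 2008), or Lipschitz rules and a Gaussian matrix (Berthier et al. 2020).

**Contribution of this work.** We prove that this exclusion protects an iterated procedure without any locality, stability or consistency of the learner, and we determine the order of the number of iterations for which it does so. We know of no earlier guarantee of this kind.

## 3 Methods

### 3.1 Model specification

There are $n\ge2$ subjects with $m$ visits each, and $N=nm$. The responses are

$$y_{ij}=f(\mathbf x_{ij})+\mathbf z_j^\top(\boldsymbol\beta+\mathbf b_i)+\varepsilon_{ij},\qquad \mathbf b_i\sim\mathcal N_q(\mathbf 0,\mathbf D),\quad \varepsilon_{ij}\sim\mathcal N(0,\sigma^2). \tag{1}$$

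Write $u_{ij}=\mathbf z_j^\top\mathbf b_i+\varepsilon_{ij}$. The *pattern* $a_i$ assigns visit $j$ of subject $i$ to fold $a_i(j)$. The *block* $W_{iv}$ consists of the triples $(j,\mathbf x_{ij},y_{ij})$ with $a_i(j)=v$.

**Assumption 1** (i) All predictor vectors, random effects, errors and patterns are independent. The $\mathbf x_{ij}$ have a common law on $\mathbb R^p$, and $|f|\le B$. (ii) $\mathbf D$ is positive definite and $\sigma^2>0$. The matrix $\mathbf Z$ with rows $\mathbf z_j^\top$ has rank $q<m$ and a column of ones. (iii) $V\ge2$ divides $m$, and each pattern is uniform among those with $m/V$ visits per fold.

Constants $C,c>0$ depend only on $m,V,\mathbf Z,\boldsymbol\beta,\mathbf D,\sigma^2$. The dimension $p$, the predictor law, $f$ and $B$ may change with $n$. In a random-intercept model we write $d$ for $\mathbf D$.

### 3.2 The iteration

**Algorithm 1** Start with zero offsets, and repeat for $t=1,2,\dots$

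- **a) Fixed effect.** For each $v$, fit $\hat f_v^{(t)}$ to the measurements outside fold $v$, normally by regressing response minus offset on $\mathbf x$.
- **b) Residuals.** Set $r^{(t)}_{ij}=y_{ij}-\hat f^{(t)}_{a_i(j)}(\mathbf x_{ij})$.
- **c) Variance components.** Centre the residuals within each fold. Fit (1) with $f=0$ to them by maximum likelihood, obtaining $\hat{\boldsymbol\beta}_t,\widehat{\mathbf D}_t,\hat\sigma_t^2$.
- **d) Offsets.** Use one of

$$o_{ij}=\mathbf z_j^\top(\hat{\boldsymbol\beta}_t+\hat{\mathbf b}_i)\quad\text{(full)},\qquad \tilde o_{ij}=\mathbf z_j^\top\big(\hat{\boldsymbol\beta}_t+\hat{\mathbf b}_i^{(-a_i(j))}\big)\quad\text{(held-out)}. \tag{2}$$

Here $\hat{\mathbf b}_i$ is the best linear unbiased predictor (BLUP) from all centred residuals of subject $i$, and $\hat{\mathbf b}_i^{(-v)}$ uses only those outside fold $v$. The criterion $\kappa_t$ is the mean squared difference between the centred residuals and $\tilde o_{ij}$. The centring, which MEXGB does not perform, removes differences between the intercepts of the fold models.

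### 3.3 Conditions on the learner and the feedback

**Assumption 2**

(i) *Anonymity.* The blocks of each fold are listed in a uniformly random order, drawn once and independently across folds. The learner for fold $v$ sees the other lists, with all offsets attached to them so far. It returns a function bounded by $B$. It may be any measurable rule and may be randomised.

(ii) *Finite reports.* At each iteration every block produces a report, which is a function of its visits and residuals taking at most $K\ge2$ values. The next offset of measurement $(i,j)$ is a function of $j$, $a_i$ and the reports of subject $i$ from folds other than $a_i(j)$.

(iii) *Finite tuning.* These rules may depend on $t$ and on a parameter $\theta$ in a fixed set of size $G$. The value of $\theta$ may be chosen using all the data.

Part (i) covers any clipped learner that ignores subject identifiers and row order, including a lasso followed by boosted trees. Part (ii) covers held-out offsets computed from rounded residuals. Only the feedback is rounded: $\widehat{\mathbf D}_t$, $\hat\sigma_t^2$ and $\kappa_t$ use the exact residuals.

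In (iii), $\theta$ records the selected hyperparameters and the coefficients used in the offsets. Storing boundedly many numbers to $O(\log n)$ bits in each of $T$ iterations gives $\log G=O(T\log n)$.

## 4 Theoretical properties

Throughout, $\mathbb E^*$ denotes expectation over an independent new subject, with all fitted quantities held fixed.

### 4.1 Training on the full offsets

With one predictor, a fully grown regression tree with midpoint splits returns the training response at the nearest predictor value. We call it the *interpolating tree*.

**Theorem 1** (Bias created by the second iteration) *Consider a random-intercept model under Assumption 1, with $x_{ij}$ uniform on $[0,1]$ and $f$ fixed and continuous. Run Algorithm 1 with the interpolating tree and full offsets, with or without centring. Put*

$$k=\frac{md}{(m+1)d+2\sigma^2},\qquad \varrho=\frac{2(V-1)}{3V-2}.$$

*Then, in probability,*

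$$\hat d_1\to d,\qquad \hat d_2\to d\Big(1-\frac{k\varrho}{m}\Big)^2,\qquad \frac1N\sum_{i,j}u_{ij}\,\hat f^{(2)}_{a_i(j)}(x_{ij})\to\frac{k\varrho}{m}(d+\sigma^2).$$

When two measurements are each other's nearest neighbour, the first response enters the residual of the second, then the offset of the second, and finally its own prediction. The constant $\varrho$ is the probability of such a pair. It is a version for folds of the reflexive-neighbour probability studied by Cox (1981).

**Example 1** For $m=V=2$, the limit of $\hat d_2/d$ is $0.81$ when $d=\sigma^2$, and it approaches $25/36$ as $\sigma^2/d\to0$. For $m=20$, $V=5$, $d=0.5$ and $\sigma^2=0.25$, it is about $0.94$.

### 4.2 Reports exchanged through shuffled lists

The next result does not use model (1). Let $(c_i,W_{i1},\dots,W_{iV})$, $i\le n$, be independent and identically distributed. The *class* $c_i$ takes $L$ values, and the blocks are conditionally independent given the class. List $u$ holds the pairs $(c_i,W_{iu})$ in a uniformly random order, independently across lists.

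In round $s$, each party $v$ reads every list except list $v$ and chooses a map $g_v^s$ from blocks to a fixed set of $K_s\ge2$ symbols. Then, for all $i$ and $u$, the reports $g_w^s(W_{iw})$, $w\ne u$, are appended to the entry of subject $i$ in list $u$.

Let $\mu_t$ be the empirical law of a subject's class and all its reports up to round $t$. Let $\nu_t$ be the law of the same vector for a new subject, with the maps held fixed and the class drawn from the empirical class distribution. KL denotes Kullback–Leibler divergence.

**Theorem 2** (Reuse of a shuffled sample) *For all strategies of the parties and every $\delta\in(0,1)$, with probability at least $1-\delta$, for all $t\ge1$,*

$$\mathrm{KL}(\mu_t\,\|\,\nu_t)\le 3V(K_1\cdots K_t)^V\,\frac{(V+2)L\log(n+1)+\log(1/\delta)}{n}.$$

For $\delta\ge1/n$, this exceeds the usual method-of-types bound for maps fixed in advance by a factor of only $O(V^2)$. For $V\ge3$ it holds even though other parties know all of list $v$ and can write into the lists that party $v$ reads.

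**Corollary 1** (Bounded products) *After $t-1$ rounds with $K_s=K$, let each party $v$ choose a function $h_v$ with values in $[-1,1]$ from the lists that it reads. With probability at least $1-3\delta$,*

$$\Big|\frac1n\sum_i\prod_vh_v(W_{iv})-\mathbb E^*\prod_vh_v(W^*_v)\Big|\le C_V\Big\{K^{V(t-1)}\,\frac{L\log(n+1)+\log(1/\delta)}{n}\Big\}^{1/2},$$

*where $C_V$ depends only on $V$.*

### 4.3 Training on the held-out offsets

Define

$$R=B+\sqrt{\log n},\qquad \epsilon_t=\Big\{K^{V(t-1)}\,\frac{(\log n)^{q+1}+\log G}{n}\Big\}^{1/2}.$$

Let $\mathcal Q$ consist of the functions $\psi(a,\mathbf r)$ that, for each pattern $a$, are polynomials of degree at most two in $\mathbf r/R$ with coefficients in $[-1,1]$. A new subject has residuals $r_j^{*(t)}=y_j^*-\hat f^{(t)}_{a^*(j)}(\mathbf x^*_j)$.

**Theorem 3** (Out-of-sample moments for every learner) *Under Assumptions 1 and 2, with probability at least $1-C/n$, for all $t\ge1$ and all $\theta$,*

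$$\sup_{\psi\in\mathcal Q}\Big|\frac1n\sum_i\psi(a_i,\mathbf r_i^{(t)})-\mathbb E^*\psi(a^*,\mathbf r^{*(t)})\Big|\le C\epsilon_t .$$

Let $\tau_t^2=V^{-1}\sum_v\operatorname{Var}^*\{f(\mathbf x^*)-\hat f_v^{(t)}(\mathbf x^*)\}$. Let $\kappa_t^*$ be the expected criterion for a new subject, each of whose folds is predicted with the help of its other folds.

**Corollary 2** (Variance components and stopping criterion) *Under Assumptions 1 and 2, with probability at least $1-C/n$, for every $t$ with $R^2\epsilon_t\le c$,*

$$\|\widehat{\mathbf D}_t-\mathbf D\|+|\hat\sigma_t^2-\sigma^2-\tau_t^2|+|\kappa_t-\kappa_t^*|\le CR^2\epsilon_t .$$

Thus the error of the learner goes to the residual variance. This is the conclusion of Proposition 3 of Olaniran et al. (2026), now obtained for the modified iteration without assuming independence of the fitting errors. Moreover, if $R^2\epsilon_T\le c$, choosing $t\le T$ to minimise $\kappa_t$ minimises $\kappa_t^*$ to within $2CR^2\epsilon_T$.

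**Example 2** Fix $B$ and $K$, and let $\log G=O(T\log n)$. For fixed $T$, the error of $\widehat{\mathbf D}_t$ is $O_p\{n^{-1/2}(\log n)^{(q+3)/2}\}$. For any $\gamma>0$, it tends to zero uniformly up to $T=(1-\gamma)\log n/(V\log K)$.

**Corollary 3** (Stable learners need no rounding) *Let Assumptions 1 and 2(i) hold with $B=n^{o(1)}$. Suppose that the fold models are fixed functions of the predictors and the current values of response minus offset. Suppose also that, with probability tending to one, the map from these $N$ values to the $N$ out-of-fold predictions is $\Lambda_n$-Lipschitz in Euclidean norm, with $\Lambda_n=n^{o(1)}$. Then Algorithm 1 with exact held-out offsets gives $\widehat{\mathbf D}_t\to\mathbf D$ in probability for every fixed $t$. This conclusion also holds for the interpolating tree in the model of Theorem 1.*

### 4.4 The number of iterations before collapse

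Take a random-intercept model with $m=V$, $f=0$, $\beta=0$ and $x_{ij}$ uniform on $[0,1]$. Let $Q$ round to the nearest multiple of $B_0/\ell$ in $[-2B_0,2B_0]$, so that $K=4\ell+1$, and let $B=3B_0$. Compute the offsets (2) from the values $Q(r_{ij}^{(t)})$, using the true parameters. Put $M_t=N^{-1}\sum_{i,j}(r_{ij}^{(t)})^2$.

We always have $\hat d_t+\hat\sigma_t^2\le M_t$, whereas the mean squared residual of a new subject is at least $d+\sigma^2$. A small $M_t$ therefore means that both the variance estimates and the out-of-fold error have failed.

**Theorem 4** (Time to collapse) *For every $\eta>0$ there are $B_0$ and $\ell_0$ such that, for integers $\ell\ge\ell_0$, some learners satisfying Assumption 2(i) achieve $\limsup_n\mathbb EM_T\le\eta$ in each of the following cases.*

*(i) The offsets are full, and $T$ is a suitable number that does not depend on $n$.*

*(ii) The offsets are held-out and $T=V(J+1)+2$, where $J$ and $\ell$ may depend on $n$ and $(2\ell+1)^J/n\to\infty$. For $V=2$ one may take $T=J+2$.*

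For fixed $K$, part (ii) gives collapse after $O(\log n)$ iterations, so the order in Example 2 is sharp. With $\ell=n^2$ and $J=1$ it gives collapse at iteration $2V+2$. Some limit on precision is therefore necessary for arbitrary learners. By part (i), limited precision does not rescue the full offsets.

## 5 Discussion

**Consequences for MEXGB.** The results suggest training on the held-out offsets that the algorithm already computes, clipping the predictions and centring the residuals within folds. Rounding the feedback extends the guarantee to discontinuous learners such as greedy trees. None of these changes requires an additional model fit.

**Dependent predictors.** Independence across visits holds for the predictors in the simulations of Olaniran et al. (2026), and it cannot simply be dropped. Suppose that a continuous predictor is constant within each subject. A fully grown tree then predicts each measurement by the mean of the subject's other folds. Every subject has mean residual zero, and $\hat d_1=0$. This is an instance of identity confounding (Chaibub Neto et al. 2019).

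**Limitations.** The design is balanced, and we report no numerical experiments. The bounds grow exponentially in $Vt$ and are uninformative for studies with a few dozen subjects. The constant in the $\log n$ horizon is not determined. The learners in Theorem 4 are deliberately constructed and remember earlier offsets, so that theorem does not predict collapse for XGBoost. Whether learners without memory have a longer horizon remains open.

## 6 Conclusion

Out-of-fold predictions need not stay out of sample when cross-fitting is iterated. With full offsets the property can fail at the second iteration. With held-out offsets of finite precision, and under Assumption 1, the residual moments remain valid for every bounded anonymous learner for order $\log n$ iterations, and in general no longer.

## Appendix A Proofs

### A.1 Auxiliary results

The *type* of a sequence is its empirical law. We write $H$ for entropy and $I$ for mutual information, using natural logarithms.

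**Lemma 1** (Types; Csiszár and Körner 2011, Chapter 2) *There are at most $(n+1)^S$ types of length $n$ on an alphabet of size $S$. Fix $U_1,\dots,U_n$ and a joint type $\mu$ of $(U,Y)$ on such an alphabet, whose first marginal is the type of the $U_i$.*

*(i) The number of sequences $Y_1,\dots,Y_n$ giving joint type $\mu$ lies between $(n+1)^{-S}e^{nH(Y\mid U)}$ and $e^{nH(Y\mid U)}$.*

*(ii) If the $Y_i$ are independent with laws $P(\cdot\mid U_i)$, the joint type is $\mu$ with probability at most $\exp\{-n\,\mathrm{KL}(\mu\,\|\,\mu_U\otimes P)\}$.*

For $X=(X_1,\dots,X_V)$, let $\mathrm{TC}(X)=\sum_uH(X_u)-H(X)$ be the total correlation. The subscript $-u$ omits component $u$.

**Lemma 2** (Old and new reports) *If $X_u=(A_u,A_u')$ are finitely valued, then*

$$\sum_uI(X_u;A_{-u})\le \mathrm{TC}(X)+(V-1)\,\mathrm{TC}(A).$$

*The same holds conditionally on a further variable.*

*Proof.* The chain rule gives $I(X_u;A_{-u})=I(A_u;A_{-u})+I(A_u';A_{-u}\mid A_u)$. By subadditivity of entropy, $I(A_u;A_{-u})\le\mathrm{TC}(A)$ and

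$$\sum_uI(A_u';A_{-u}\mid A_u)\le\sum_uH(A'_u\mid A_u)-H(A'\mid A)=\mathrm{TC}(X)-\mathrm{TC}(A).$$

Adding these bounds proves the claim. Averaging gives the conditional version. □

Approximation of normal mixtures by mixtures with few atoms is classical (Ghosal and van der Vaart 2001). We need the following case.

**Lemma 3** (Discrete random effects) *There is a random vector $\mathbf b^\circ$, independent of $\boldsymbol\varepsilon$ and with at most $C(\log n)^q$ values, such that the laws of $\mathbf{Zb}+\boldsymbol\varepsilon$ and $\mathbf Z\mathbf b^\circ+\boldsymbol\varepsilon$ are within $Cn^{-4}$ in total variation.*

*Proof.* Write $\mathbf b=\mathbf D^{1/2}\xi$, where $\xi$ has the standard normal density $\phi$, and let $p$ be the density of $\mathbf u=\mathbf{Zb}+\boldsymbol\varepsilon$. Then $\phi(\xi)p(\mathbf u\mid\xi)=p(\mathbf u)p(\xi\mid\mathbf u)$. The last factor is a normal density whose covariance does not depend on $\mathbf u$. Let $\lambda>0$ be the smallest eigenvalue of this covariance, and put $\omega^2=\pi^2\lambda/(2\log n)$. Poisson summation gives

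$$\Big|\omega^q\sum_{\xi\in\omega\mathbb Z^q}p(\xi\mid\mathbf u)-1\Big|\le\sum_{\mathbf k\in\mathbb Z^q\setminus\{0\}}e^{-2\pi^2\lambda\|\mathbf k\|^2/\omega^2}\le Cn^{-4}.$$

Hence the mixture of the densities $p(\cdot\mid\xi)$ with weights $\omega^q\phi(\xi)$ is within $Cn^{-4}$ of $p$ in $L_1$. The lattice points with $\|\xi\|>4\sqrt{\log n}$ have total weight at most $n^{-4}\omega^q\sum_\xi e^{-\|\xi\|^2/4}\le Cn^{-4}$. Delete them and renormalise. At most $C(\log n)^q$ points remain. □

### A.2 Proof of the result of Section 4.1

*Proof of Theorem 1.* Index measurements by $\alpha$. Let $\alpha'$ be the nearest measurement outside the fold of $\alpha$, and let $s(\alpha)$ be the set of measurements of its subject. The largest neighbour distance tends to zero in probability. Since $f$ is uniformly continuous, $r^{(1)}_\alpha=u_\alpha-u_{\alpha'}+o_p(1)$ uniformly in $\alpha$. For $w\in[0,1]$ define

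$$\rho_\alpha(w)=u_\alpha-u_{\alpha'}+\frac wm\sum_{\gamma\in s(\alpha')}(u_\gamma-u_{\gamma'}).$$

*Subjects involved.* Fix two subjects and their patterns, and let $\alpha$ range over their $2m$ measurements. Besides $s(\alpha)$, the variable $\rho_\alpha$ involves the subjects $s(\alpha')$ and $s(\gamma')$, $\gamma\in s(\alpha')$. With probability tending to one, all these subjects are distinct and differ from the two initial subjects, except that $\alpha''$ may equal $\alpha$.

To see this, condition on the unlabelled predictor values in each fold. Measurements are assigned to these positions uniformly. Reveal the boundedly many assignments that are needed, one at a time. With probability tending to one, the newly revealed position of an $\alpha$, or of a $\gamma\ne\alpha'$, is more than four times the largest neighbour distance from all earlier positions. Its neighbours then occupy new positions. The measurement found at a new position belongs to an earlier subject with probability $O(1/n)$.

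*Reflexive pairs.* Let $I_\alpha=\mathbb 1\{\alpha''=\alpha\}$. After rescaling by $N/V$ around the $2m$ points, the folds converge to independent Poisson processes of unit rate, independently for different $\alpha$. Put $\alpha$ at the origin and, by symmetry, $\alpha'$ at $\xi>0$. The distance $\xi$ is exponential with rate $2(V-1)$. We have $I_\alpha=1$ exactly when the fold of $\alpha$ has no point in $(0,2\xi)$ and the $V-2$ folds containing neither $\alpha$ nor $\alpha'$ have none in $(\xi,2\xi)$. Thus the $I_\alpha$ converge to independent Bernoulli variables with mean $\mathbb Ee^{-V\xi}=\varrho$.

*Moments.* Given the design, the $\rho_\alpha(w)$ are centred Gaussian variables with bounded variances. On the event above, those of the two subjects are independent, and $u_\alpha$ enters $\rho_\alpha(w)$ with coefficient $1-wI_\alpha/m$. For distinct measurements $\alpha,\tilde\alpha$ of one subject,

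$$\operatorname{Cov}\{\rho_\alpha(w),\rho_{\tilde\alpha}(w)\}=d\Big(1-\frac{wI_\alpha}m\Big)\Big(1-\frac{wI_{\tilde\alpha}}m\Big).$$

Bounded fourth moments, exchangeability of subjects and Chebyshev's inequality now show that the averages over subjects of

$$\rho_\alpha(w),\qquad \rho_\alpha(0)^2,\qquad \rho_\alpha(w)\rho_{\tilde\alpha}(w),\qquad u_\alpha\rho_\alpha(w)$$

converge in probability to $0$, $2(d+\sigma^2)$, $d(1-w\varrho/m)^2$ and $(d+\sigma^2)(1-w\varrho/m)$, respectively. This also holds within each pattern, so centring has no limiting effect.

*The two iterations.* In a balanced random-intercept model, $\hat d$ is the positive part of the average within-subject cross-product about the grand mean, and $\hat d+\hat\sigma^2$ is the total variance. Taking $w=0$ gives $\hat d_1\to d$ and $\hat\sigma_1^2\to d+2\sigma^2$. The BLUP weight $\hat k=m\hat d_1/(m\hat d_1+\hat\sigma_1^2)$ therefore tends to $k$.

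Next, $r^{(2)}_\alpha=r^{(1)}_\alpha+o_{\alpha'}=\rho_\alpha(\hat k)+o_p(1)$ uniformly. The difference $\rho(\hat k)-\rho(k)=(\hat k-k)\{\rho(1)-\rho(0)\}$ has mean square $o_p(1)$, which gives the limit of $\hat d_2$. Finally, the prediction at $\alpha$ is $f(x_\alpha)+\beta+u_\alpha-r_\alpha^{(2)}$. Multiplying by $u_\alpha$ and averaging gives the last limit. □

### A.3 Proofs of the results of Section 4.2

*Proof of Theorem 2.* Condition on any random seeds and on the sequence of classes in every list. Let $n_c$ be the class sizes. The blocks at the list positions form an array $\mathbf W$ with independent entries. The *matching*, which specifies the positions belonging to the same subject, is independent of $\mathbf W$. It is uniform over the $\prod_c(n_c!)^{V-1}$ matchings that respect classes.

Fix $t$, a party $v$ and a possible value $\mu$ of $\mu_t$. Under $\mu$, let $A_u$ be the reports of fold $u$ before round $t$, let $A'_u$ be its report in round $t$, and put $X_u=(A_u,A_u')$. All entropies are computed under $\mu$, conditionally on the class. Let $S_t=L(K_1\cdots K_t)^V$.

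*Step 1: candidate transcripts.* Let $\mathbf M=(\mathbf M_1,\dots,\mathbf M_V)$ range over all arrays of symbols that could be appended to the lists in the first $t-1$ rounds. Applying the strategies to $(\mathbf W,\mathbf M)$ produces maps up to round $t$, with arbitrary choices on inputs that cannot occur. The maps of party $u$ depend only on $(\mathbf W_{-u},\mathbf M_{-u})$.

Each entry of list $u$ thereby receives a value of $X_u$ from its block and a value of $A_{-u}$ from $\mathbf M_u$. Call $(\mathbf W,\mathbf M)$ *compatible* if, in every list $u$, the type of $(c,X_u,A_{-u})$ is the corresponding marginal of $\mu$.

Let $\Delta_v$ be the divergence of the law of $X_v$ under $\mu$ from the law of $(g_v^s(W_v^*))_{s\le t}$, conditional on the class and averaged over classes. For fixed $\mu$, it is a function of $(\mathbf W_{-v},\mathbf M_{-v})$.

*Step 2: counting matchings.* If the actual transcript is $\mathbf M$ and $\mu_t=\mu$, then $(\mathbf W,\mathbf M)$ is compatible. Moreover, the matching joins only entries with the same value of $(c,A)$, and it produces joint type $\mu$. We compute the probability of such a matching for a fixed compatible pair.

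Put $\Gamma(Y)=\prod_cn_c!/\prod_{c,y}\{n\mu(c,y)\}!$ for any subvector $Y$ of $X$. The labels in list $u$ can be completed to values of $(c,X)$ with type $\mu$ in $\Gamma(X)/\Gamma(X_u,A_{-u})$ ways. Given completions in all lists, the matchings that join equal complete labels form a fraction $\Gamma(X)^{-(V-1)}$ of all matchings. By Lemma 1(i), the required probability is

$$\frac{\Gamma(X)}{\prod_u\Gamma(X_u,A_{-u})}\le(n+1)^{VS_t}\exp\Big[n\Big\{H(X)-\sum_uH(X_u,A_{-u})\Big\}\Big]. \tag{A1}$$

*Step 3: counting transcripts.* For real $x$, we bound the expected number of compatible $\mathbf M$ with $\Delta_v\ge x$. Condition on $\mathbf W_{-v}$. For each $u\ne v$, there are at most $e^{nH(A_{-u})}$ choices of $\mathbf M_u$ with the required type. These choices determine the maps of party $v$, and hence $\Delta_v$.

The blocks $\mathbf W_v$ are still independent with their original laws. If $\Delta_v\ge x$, Lemma 1(ii) shows that they give the required type of $(c,X_v)$ with probability at most $e^{-nx}$. When they do, there are at most $e^{nH(A_{-v}\mid X_v)}$ choices of $\mathbf M_v$. The expected number is therefore at most

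$$\exp\Big[n\Big\{\sum_{u\ne v}H(A_{-u})+H(A_{-v}\mid X_v)-x\Big\}\Big]. \tag{A2}$$

The matching is independent of $\mathbf W$, so a union bound over $\mathbf M$ multiplies (A1) and (A2). Collecting the entropies gives

$$\mathbb P(\mu_t=\mu,\ \Delta_v\ge x)\le(n+1)^{VS_t}e^{-n\{F_v(\mu)+x\}},\qquad F_v(\mu)=\mathrm{TC}(X)-\sum_{u\ne v}I(X_u;A_{-u}).$$

*Step 4: recursion.* Put $\eta_t=\{(V+1)S_t\log(n+1)+\log(V2^t/\delta)\}/n$. Take $x=\eta_t-F_v(\mu)$ and sum over $\mu$, $v$ and $t$. With probability at least $1-\delta$, we have $F_v(\mu_t)+\Delta_v\le\eta_t$ for all $v$ and $t$. Summing over $v$ gives

$$V\,\mathrm{TC}(X)-(V-1)\sum_uI(X_u;A_{-u})+\sum_v\Delta_v\le V\eta_t .$$

By Lemma 2, $\mathrm{TC}(X)+\sum_v\Delta_v\le(V-1)^2\,\mathrm{TC}(A)+V\eta_t$. Since $\nu_t$ is a product law within each class, the left side equals $\mathcal K_t=\mathrm{KL}(\mu_t\|\nu_t)$. The same identity at round $t-1$ gives $\mathrm{TC}(A)\le\mathcal K_{t-1}$. Hence

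$$\mathcal K_t\le(V-1)^2\mathcal K_{t-1}+V\eta_t,\qquad \mathcal K_0=0.$$

Finally, $\eta_s\le(K_1\cdots K_s)^V\{(V+2)L\log(n+1)+\log(1/\delta)\}/n$, and $(V-1)^2/K_s^V\le(V-1)^2/2^V\le9/16$. Solving the recursion leaves a geometric sum bounded by $16/7<3$. □

*Proof of Corollary 1.* Attach to each block an independent variable $U_{iv}$, uniform on $[-1,1]$, which the parties ignore when choosing their functions. In round $t$, use the binary report $\operatorname{sign}\{h_v(W_{iv})-U_{iv}\}$. Its mean over $U_{iv}$ is $h_v(W_{iv})$. Let $\Pi$ be the product of a subject's $V$ binary reports.

Each of the following holds with probability at least $1-\delta$.

1. By Hoeffding's inequality, conditionally on everything except the $U_{iv}$, the mean of $\Pi$ under $\mu_t$ is within $\{2\log(2/\delta)/n\}^{1/2}$ of $n^{-1}\sum_i\prod_vh_v(W_{iv})$.
2. By Pinsker's inequality, its means under $\mu_t$ and $\nu_t$ differ by at most $(2\mathcal K_t)^{1/2}$, where $\mathcal K_t$ satisfies Theorem 2 with $K_t=2$.
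3. Its mean under $\nu_t$ differs from $\mathbb E^*\prod_vh_v(W_v^*)$ by at most the $\ell_1$ error of the empirical class distribution. By Lemma 1 and Pinsker's inequality, this is at most $[2\{L\log(n+1)+\log(1/\delta)\}/n]^{1/2}$.

Adding the three bounds proves the claim. □

### A.4 Proofs of the results of Section 4.3

*Proof of Theorem 3.* Every residual satisfies $|r_{ij}^{(t)}|\le2B+|\mathbf z_j^\top\boldsymbol\beta|+|u_{ij}|$. Gaussian tail bounds give a constant $C_0$ such that, with probability at least $1-C/n$,

$$|r_{ij}^{(t)}|\le C_0R\quad\text{for all } i,j,t,\theta. \tag{A3}$$

They also show that clipping the residuals of a new subject at $\pm C_0R$ changes $\mathbb E^*\psi$ by at most $C/n$. We may therefore work with clipped residuals in $\psi$. The claim is then trivial for $t>1+\log n$, because $K^{V(t-1)}\ge n$.

First replace $\mathbf b_i$ by the discrete $\mathbf b_i^\circ$ of Lemma 3, and take $c_i=(a_i,\mathbf b_i^\circ)$. There are $L\le C(\log n)^q$ classes. Given the class, different blocks involve disjoint sets of predictors and errors, so they are independent.

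Fix $\theta$. The run is then a protocol of Section 4.2. Indeed, party $v$ can compute all offsets in the other lists from the classes and appended reports, and hence can compute $\hat f^{(s)}_v$. It takes $g_v^s$ to be the map that forms the residuals of a block under $\hat f_v^{(s)}$ and returns their report.

Each $\psi\in\mathcal Q$ is a combination, with bounded coefficients, of boundedly many fixed terms. Each term is the indicator of a pattern times at most two clipped residuals, each divided by $C_0R$. The indicator is a product over folds of indicators of visit sets, and each residual is a function of one block and its fold model. Each term therefore has the form $\prod_vh_v(W_{iv})$ required by Corollary 1. Apply that corollary with $\delta=2^{-t}/(nG)$, and take a union bound over terms, $\theta$ and $t\le1+\log n$. This proves the claim in the discrete model.

By Lemma 3, the laws of the whole sample in the two models are within $Cn^{-3}$ in total variation. The expectations of the clipped terms for a new subject differ by at most $Cn^{-4}$. The claim follows for model (1). □

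*Proof of Corollary 2.* Work on the event of Theorem 3 and (A3). Let $\bar e_v=\mathbb E^*\{f(\mathbf x^*)-\hat f^{(t)}_v(\mathbf x^*)\}$, and let $\bar{\mathbf z}$ be the mean of the $\mathbf z_j$. The population mean residual in fold $v$ is $\bar{\mathbf z}^\top\boldsymbol\beta+\bar e_v$. After subtracting it, the residual of a new subject at visit $j$ is

$$(\mathbf z_j-\bar{\mathbf z})^\top\boldsymbol\beta+\mathbf z_j^\top\mathbf b^*+\varepsilon_j^*+e_j .$$

Given the pattern, the $e_j$ are centred and independent of each other and of $(\mathbf b^*,\boldsymbol\varepsilon^*)$. Each $a^*(j)$ is uniform, so $e_j$ has variance $\tau_t^2$. The centred vector thus has its mean in the column space of $\mathbf Z$ and has covariance $\mathbf{ZDZ}^\top+(\sigma^2+\tau_t^2)\mathbf I$.

By Theorem 3, the empirical fold means have error at most $CR\epsilon_t$. The centred residual vectors $\tilde{\mathbf r}_i$ therefore match the above law in first moments to within $CR\epsilon_t$, and in second moments to within $CR^2\epsilon_t$.

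Let $\mathbf Z^+=(\mathbf Z^\top\mathbf Z)^{-1}\mathbf Z^\top$. The working likelihood factorises into the likelihoods of $\mathbf Z^+\tilde{\mathbf r}_i$ and $(\mathbf I-\mathbf{ZZ}^+)\tilde{\mathbf r}_i$. It is maximised at

$$\hat\sigma^2=\frac{\sum_i\|(\mathbf I-\mathbf{ZZ}^+)\tilde{\mathbf r}_i\|^2}{n(m-q)},\qquad \widehat{\mathbf D}=\widehat{\operatorname{Cov}}(\mathbf Z^+\tilde{\mathbf r}_i)-\hat\sigma^2(\mathbf Z^\top\mathbf Z)^{-1}, \tag{A4}$$

provided that $\hat\sigma^2>0$ and $\widehat{\mathbf D}$ is positive definite. The moment bounds put these expressions within $CR^2\epsilon_t$ of $\sigma^2+\tau_t^2$ and $\mathbf D$. The proviso holds when $R^2\epsilon_t\le c$.

In that case the BLUP weights are bounded, and $\hat{\boldsymbol\beta}_t$ and the fold means are $O(R)$. Hence $\kappa_t$ is $CR^2$ times the empirical mean of a member of $\mathcal Q$. Theorem 3 is uniform over $\mathcal Q$, so it applies to this data-dependent member. □

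*Proof of Corollary 3.* We prove by induction on $T$ that $\widehat{\mathbf D}_T\to\mathbf D$ and $\hat\sigma_T^2\ge\sigma^2-o_p(1)$. All bounds below hold with probability tending to one. By the induction hypothesis and (A3), the offsets computed before iteration $T$ are affine in the residuals of the other folds, with slopes $O(1)$ and intercepts $O(R)$.

Define a second run on the same data. Its parameter $\theta$ stores these coefficients rounded to multiples of $1/n$, so $\log G=O(\log n)$. Its reports are residuals clipped at $\pm C_0R$ and rounded to mesh $n^{-\gamma}$, where $\gamma=1/(4mT)$. This run satisfies Assumption 2 with $K^{V(T-1)}\le n^{1/4+o(1)}$, so $R^2\epsilon_T\to0$.

Let $\delta_t$ be the root mean square difference between the residuals of the two runs. Then $\delta_1=0$ and

$$\delta_{t+1}\le C\Lambda_n(\delta_t+n^{-\gamma}+R/n).$$

Hence $R\delta_T\le n^{-\gamma+o(1)}\to0$, and the expressions (A4) for the two runs differ by $o(1)$. Corollary 2 for the second run completes the induction.

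For the interpolating tree, the squared Lipschitz constant is the largest number of measurements sharing a nearest neighbour. Binomial tail bounds show that every subinterval of $[0,1]$ of length $C\log n/n$ contains a point of each fold and $O(\log n)$ points in total. Thus $\Lambda_n^2=O(\log n)$, and the result applies to the tree clipped at $B=\log n$. By induction, all offsets and predictions up to a fixed iteration are $O(\sqrt{\log n})$, so the clipping is inactive. □

### A.5 Proof of the result of Section 4.4

*Proof of Theorem 4.* Let $\mathcal G$ be the set of $2\ell+1$ multiples of $B_0/\ell$ in $[-B_0,B_0]$. Call a measurement *regular* if $Q(y)\in\mathcal G$. Almost surely, a regular measurement satisfies

$$Q(y-g)=Q(y)-g\quad(g\in\mathcal G),\qquad Q(y+3B_0)=2B_0. \tag{A5}$$

All learners output zero at iteration 1. Afterwards they take turns, and all but one output zero. An offset is a known nonzero multiple of a sum of reports. If that sum includes the active fold, comparison with the offset computed at iteration 1 reveals the change in that fold's report.

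The final predictions will lie in $\mathcal G$. Suppose that, for a given measurement, there is an event independent of its response, of probability at least $1-\zeta$, on which the final prediction is $Q(y)$ whenever the measurement is regular. Its residual then satisfies

$$\mathbb Er^2\le\frac{B_0^2}{4\ell^2}+4\,\mathbb E\big(y^2\mathbb 1\{|y|>B_0\}\big)+\zeta\,\mathbb E(|y|+B_0)^2 .$$

Choose $B_0$, and then $\ell_0$, so that the first two terms sum to at most $\eta/2$. It remains to make $\zeta$ small.

*(i) Full offsets.* For an integer $J$, divide $[0,1]$ into $Jn$ equal cells. Group consecutive cells into intervals of $J^2$ cells, leaving a remainder of length at most $J/n$. For each fold $v$, choose $u\ne v$. Learner $u$ sees fold $v$ and makes a table. A cell receives $Q(y)$ if it contains exactly one measurement of fold $v$ and that measurement is regular. Otherwise it receives zero.

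In the $s$th of $J^2$ iterations, learner $u$ outputs, on each interval, the table entry of that interval's $s$th cell. The full offset of a measurement in fold $u$ includes its own report. By (A5), learner $v$ can therefore read all entries of every interval containing a regular measurement of fold $u$.

Do this for each $v$. At iteration $T=VJ^2+2$, every learner outputs the table that it has received, with zero for missing entries. A regular measurement is recovered unless it shares its cell with another of its fold, lies in the remainder, or lies in an interval with no regular fold-$u$ measurement of another subject. These events are independent of its response. With $p_0=\mathbb P(|y|\le B_0)>0$,

$$\zeta\le\frac1J+\frac Jn+\Big(1-\frac{p_0J}{n}\Big)^{n-1}\longrightarrow\frac1J+e^{-p_0J}.$$

A sufficiently large fixed $J$ proves (i).

*(ii) Held-out offsets.* Divide $[0,1]$ into $(2\ell+1)^J$ equal cells, and identify the digits in base $2\ell+1$ with $\mathcal G$. During its turn, learner $v$ first outputs the constant $-3B_0$. In the next $J$ iterations it outputs the first $J$ digits of $x$, one at a time.

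It reads the resulting offsets in one list $u\ne v$. Each entry of that list belongs to a subject with one measurement in fold $v$. If this measurement is regular, (A5) reveals both its rounded response and its cell. Decode every entry as though this were so, and discard invalid results. At iteration $T=V(J+1)+2$, output the decoded response on every cell claimed exactly once, and zero elsewhere.

The probing functions are not random, so the claim decoded from an entry depends only on its own subject. A regular measurement is recovered unless another subject claims its cell. This event is independent of its response and has probability $\zeta\le n/(2\ell+1)^J\to0$.

For $V=2$, the offsets read by learner $v$ contain only the report of fold $v$. The first iteration already reveals $Q(y)$, and both learners can output their digits simultaneously. Thus $T=J+2$ suffices. □

## References

Balkus SV, Laith H, Hejazi NS (2026) On the use of cross-fitting in causal machine learning with correlated units. arXiv:2601.10899

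Berrou C, Glavieux A, Thitimajshima P (1993) Near Shannon limit error-correcting coding and decoding: turbo-codes. In: Proceedings of the IEEE International Conference on Communications, pp 1064–1070

Berthier R, Montanari A, Nguyen PM (2020) State evolution for approximate message passing with non-separable functions. Information and Inference 9(1):33–79

Chaibub Neto E, Pratap A, Perumal TM, et al (2019) Detecting the impact of subject characteristics on machine learning-based diagnostic applications. npj Digital Medicine 2:99

Chernozhukov V, Chetverikov D, Demirer M, et al (2018) Double/debiased machine learning for treatment and structural parameters. The Econometrics Journal 21(1):C1–C68

Cox TF (1981) Reflexive nearest neighbours. Biometrics 37(2):367–369

Csiszár I, Körner J (2011) Information Theory: Coding Theorems for Discrete Memoryless Systems, 2nd edn. Cambridge University Press, Cambridge

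Dwork C, Feldman V, Hardt M, et al (2015) Generalization in adaptive data analysis and holdout reuse. In: Advances in Neural Information Processing Systems 28. arXiv:1506.02629

Feldman V, McMillan A, Talwar K (2021) Hiding among the clones: a simple and nearly optimal analysis of privacy amplification by shuffling. In: IEEE Symposium on Foundations of Computer Science. arXiv:2012.12803

Ghosal S, van der Vaart AW (2001) Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities. Annals of Statistics 29(5):1233–1263

Hajjem A, Bellavance F, Larocque D (2014) Mixed-effects random forest for clustered data. Journal of Statistical Computation and Simulation 84(6):1313–1328

Makur A (2020) Coding theorems for noisy permutation channels. IEEE Transactions on Information Theory 66(11):6723–6748

Olaniran OR, Ajibade SK, Aderoju SA, Bolakale A, Alharbi NM (2026) Mixed-effects extreme gradient boosting for high-dimensional longitudinal data with continuous outcomes. Research Square preprint. https://doi.org/10.21203/rs.3.rs-11734147/v1

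Richardson T, Urbanke R (2008) Modern Coding Theory. Cambridge University Press, Cambridge

Sela RJ, Simonoff JS (2012) RE-EM trees: a data mining approach for longitudinal and clustered data. Machine Learning 86(2):169–207

Wang N (2003) Marginal nonparametric kernel regression accounting for within-subject correlation. Biometrika 90(1):43–52
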